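\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Sharp Edge-Level Privacy Rates for Noisy Graph Diffusion\\ and Personalized PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy graph diffusion, introduced by Wei, Chien and Li, protects the edges of a graph by clipping each node at $\eta$ times its degree and adding Laplace noise of scale $\sigma$ at every step. Let $\theta=\eta/\sigma$, and let $T$ be the effective number of steps. For $K$ steps of Personalized PageRank (PPR) with damping $\beta$, $T$ is of order $\min\{K,1/(1-\beta)\}$, and the known bounds on the R\'enyi privacy loss are $\Omega(\theta^2T)$ when $\theta\le1$. We prove that the same mechanism has loss $O(\alpha\theta^2\sqrt T)$ at every order $\alpha$, on every graph, even without strict contraction. For PPR we determine the worst-case loss up to a constant factor at every fixed order. For $\theta\le 1$ it is $\theta^2(1+T/m)$, where $m=\max\{\sqrt T,(T/\theta^2)^{1/3},(1+\ln\sqrt T)/\theta\}$. At a constant privacy budget, the noise required is therefore $\Theta(\eta T^{1/4})$, where earlier analyses required $\Omega(\eta T^{1/2})$.
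\end{abstract}

\section{Introduction}

PageRank and related diffusions score the nodes of a network by repeatedly passing mass along its edges. The scores depend on which edges are present, so publishing them can expose private relationships. Edge-level differential privacy limits this exposure, at the price of noise that one would like to keep small.

Wei, Chien and Li~\cite{wei} proposed to threshold the diffusion vector according to node degrees and to perturb every iterate. Their main theorem uses privacy amplification by iteration (PABI) to show that the loss stays bounded as the number of steps grows. It rests on two facts: each step contracts $\ell_1$ distances, and one edge moves each step by $O(\eta)$. The resulting bound is at least linear in the effective number of steps $T$. For general contractive iterations a linear dependence cannot be avoided~\cite{bok}.

We show that it can be avoided for graph diffusion. Thresholding prevents a large discrepancy between two adjacent graphs from sitting on a few low-degree nodes. A high-degree node can hold a large discrepancy, but the diffusion then divides it among many neighbors, where the noise hides it cheaply. We turn this observation into three results, all for the unmodified mechanism.
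\begin{itemize}
\item For every diffusion covered by~\cite{wei}, and for nonexpansive ones too, the loss is $O(\alpha\theta^2\sqrt T)$, where $\theta=\eta/\sigma$ (Theorem~\ref{thm.main}(i)).
\item For nonnegative coefficients the loss falls further as the noise grows. Once $\theta T\le\ln T$, the whole run costs only a constant times the bound for one step (Theorem~\ref{thm.main}(ii)).
\item For PPR we prove a matching lower bound for every $\theta$, every $K$ and every damping factor $\beta\in[1/2,1)$ (Theorem~\ref{thm.lower} and Corollary~\ref{cor.rate}).
\end{itemize}

\subsection{More Related Works}

Epasto et al.~\cite{epasto} obtained private PPR by bounding the $\ell_1$ sensitivity of a push algorithm and perturbing its output. The mechanism studied here and its single-step distortion bound are due to~\cite{wei}, which is the closest work. Our Lemma~\ref{lm.edge} is a variant of their distortion lemma.

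PABI originates with Feldman et al.~\cite{feldman}. Balle et al.~\cite{balle} treated strict contractions and Laplace kernels by couplings, and Altschuler and Talwar~\cite{at} proved bounds that converge in the number of steps. For Gaussian noise, Bok, Su and Altschuler~\cite{bok} showed that $K$ steps of a $\gamma$-contraction multiply the one-step R\'enyi loss by at most
\begin{equation}\label{eq.bok}
\frac{1+\gamma}{1+\gamma^K}\cdot\frac{1-\gamma^K}{1-\gamma},
\end{equation}
and that this factor is attained. Zheng et al.~\cite{caribou} carried it over to contractive message passing on graphs. It is the best dependence on the horizon that we know of in this setting, and for PPR it is $\Theta(T)$.

Several of our tools are standard. Steering one process onto another by an adapted shift of the noise is the method of coupling by change of measure~\cite{atw}, whose discrete forms include shifted composition~\cite{ac} and shifted interpolation~\cite{bok}. That graph averaging can amplify privacy is known for linear gossip on a public graph~\cite{muffliato}. That noise followed by projection forgets its input is used in~\cite{asoodeh}. Our contributions are a shift that depends on node degrees, a degree-weighted energy estimate, a self-bounding inequality for the privacy loss, and the lower bound.

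\section{Preliminaries}

Let $\GG$ be a simple undirected graph with adjacency matrix $A$, degrees $d_i$ and degree matrix $D$. Put $P=AD^{-1}$, with a zero column for each isolated node. We write $\e_i$ for the standard basis vectors and $\one$ for the all-ones vector. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

\textbf{Noisy Graph Diffusion.} Fix a stochastic seed vector $\s$ and coefficients with $a_k+b_k+c_k=1$. (These are $\gamma_{1,k},\gamma_{2,k},\gamma_{3,k}$ in~\cite{wei}.) Starting from $\s_0=\s$, the mechanism computes
\begin{equation}\label{eq.mech}
\s_k=M_kf(\s_{k-1})+c_k\s+\xi_k^{(1)}+\xi_k^{(2)},\qquad M_k=a_kP+b_kI,
\end{equation}
and releases $\s_K$. The function $f$ clips coordinate $i$ to $[-\eta d_i,\eta d_i]$. All noise coordinates are independent with density $e^{-|x|/\sigma}/(2\sigma)$. We assume $\gamma:=\max_k(|a_k|+|b_k|)\le1$ and set
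\[
\theta=\frac\eta\sigma,\qquad a_{\max}=\max_k|a_k|,\qquad N=\sum_{j=0}^{K-1}\gamma^j,\qquad T=\max\{1,a_{\max}N\}.
\]

\textbf{Personalized PageRank.} By \emph{PPR} we mean the case of a single seed node and constant coefficients $a\ge b\ge0$ with $\beta=a+b\in[1/2,1)$. This includes the ordinary walk ($b=0$) and the lazy walk ($a=b$). For PPR, $T\le N\le4T$ and $N\asymp\min\{K,1/(1-\beta)\}$.

\textbf{Privacy Definition.} For $\alpha>1$, let $\Dcal_\alpha(X\|Y)$ be the R\'enyi divergence of order $\alpha$ between the laws of $X$ and $Y$. Let $\KL$ denote the Kullback--Leibler divergence.

\begin{definition}[Edge-level RDP~\cite{mironov,wei}]
An algorithm $\mathcal A$ is edge-level $(\alpha,\epsilon)$-RDP if $\Dcal_\alpha(\mathcal A(\GG)\|\mathcal A(\GG'))\le\epsilon$ whenever $\GG$ and $\GG'$ are adjacent, that is, differ in one edge. The personalized version requires this only when the edge is not incident to the seed node.
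\end{definition}

\section{Methodology}

\subsection{Preliminaries: The PABI Bound}

We first record the guarantee that we improve.

\begin{proposition}[{\cite[Theorem 1]{wei}}]\label{prop.old}
Let $\gamma<1$ and $\rho=\max(4a_{\max},2\gamma)\theta$. Let $g_\alpha(x)\le x$ be the R\'enyi divergence between two unit-scale Laplace laws at distance $x$. Then \eqref{eq.mech} is edge-level $(\alpha,\epsilon)$-RDP with
\[
\epsilon\le\min_{1\le j\le K}\Big[j\,g_\alpha(\rho)+g_\alpha\Big(\rho\,\frac{\gamma^j-\gamma^K}{1-\gamma}\Big)\Big].
\]
\end{proposition}

\textbf{Note on the Horizon.} The function $g_\alpha$ is convex and vanishes at $0$, and $j+(\gamma^j-\gamma^K)/(1-\gamma)\ge N$. So this bound is at least $\lfloor N\rfloor g_\alpha(\rho)$, which is $\Omega(\theta^2T)$ for PPR with $\theta\le1$. The factor \eqref{eq.bok} is also at least $N$.

\subsection{Sharper Guarantees for Private Graph Diffusions}

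Define the \emph{critical degree} $m$ and the rate $\Phi$ by
\begin{equation}\label{eq.m}
m=\max\Big\{\sqrt T,\ \Big(\frac T{\theta^2}\Big)^{1/3},\ \frac{1+\ln\sqrt T}{\theta}\Big\},\qquad
\Phi=\theta^2\Big(1+\frac Tm\Big).
\end{equation}

\begin{theorem}[Privacy of Noisy Graph Diffusions]\label{thm.main}
Let $\gamma\le1$, $K\ge1$, $\eta,\sigma>0$ and $\alpha>1$. The mechanism \eqref{eq.mech} is edge-level $(\alpha,\epsilon)$-RDP with the following bounds.
\begin{enumerate}
\item[(i)] For arbitrary coefficients,
\[
\epsilon\le\alpha\theta^2\big(13+19\,T^{1/4}\big)^2 .
\]
\item[(ii)] If all $a_k,b_k\ge0$, then $\epsilon\lesssim\alpha^3\Phi$. If moreover $\alpha^2\theta^2m\le1$, then $\epsilon\lesssim\alpha\Phi$.
\end{enumerate}
\end{theorem}

Neither part makes any assumption on the degrees, size or expansion of the graph. Part (i) is linear in $\alpha$, so it is a zero-concentrated privacy guarantee~\cite{bs}. Its proof applies unchanged to Gaussian noise of variance $2\sigma^2$ per coordinate, so the gain over \eqref{eq.bok} does not come from the choice of noise. The theorem also covers $\gamma=1$, which Proposition~\ref{prop.old} excludes. For example, the Euler scheme $a_k=t/K$, $b_k=1-t/K$ for the heat kernel at time $t\le K$ has $T=\max\{1,t\}$, however large $K$ is.

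\subsection{Proof Sketch of Theorem~\ref{thm.main}}

The complete proof is in App.~\ref{app.main}. We measure all vectors in units of $\sigma$.

\textbf{Step 1: An Edge as a Forcing Term.} Up to a small offset, the diffusion on $\GG'$ is the diffusion on $\GG$ with an extra term of $\ell_1$ norm $O(\theta|a_k|)$ at step $k$.

\textbf{Step 2: Degree-Dependent Absorption.} We cancel the discrepancy by shifting the noise. A shift costs its squared $\ell_2$ norm, even for Laplace noise. When time $\tau$ remains, we remove a fraction of order $1/\tau$ of the discrepancy. At nodes of degree at most $\sqrt\tau$ we remove it at once. At the other nodes we wait until it has passed to their neighbors.

\textbf{Step 3: Tracking Mass and Energy.} The discrepancy $F$ has mass $\|F\|_1\lesssim\theta\tau$. Thresholding gives $|F_i|\le2\theta d_i$, so each step adds only $O(\theta^2)$ to the energy $\sum_iF_i^2/d_i$, which is therefore $O(\theta^2\tau)$. The energy controls the low-degree cost, and the mass controls the high-degree cost. Both costs are $O(\theta^2/\sqrt\tau)$ per step, and they sum to $O(\theta^2\sqrt T)$.

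\textbf{Step 4: Self-Bounding.} With nonnegative coefficients the dynamics is monotone. Then $\E|F_i|/(\theta d_i)$ is bounded by a total variation distance, and hence by the square root of the divergence we are estimating. Solving the resulting inequality gives the second term of $m$. The third term comes from the energy lost when noise pushes a node past its threshold.

\subsection{Personalized Diffusions and Tightness for PPR}

In the personalized setting of~\cite{wei}, the seed node may have a different threshold. The square-root rate survives this change.

\begin{theorem}[Personalized Privacy]\label{thm.pers}
Let $\s=\e_z$, and replace the threshold $\eta d_z$ by any fixed positive number. Then \eqref{eq.mech} is personalized edge-level $(\alpha,\epsilon)$-RDP with $\epsilon\le2\alpha\theta^2(13+19T^{1/4})^2$.
\end{theorem}

We now return to ordinary edge-level privacy. For PPR the worst case, up to constants, is an edge joining the seed to a clique.

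\begin{theorem}[Lower Bound]\label{thm.lower}
Fix PPR coefficients, $K\ge1$ and $\theta>0$. There are adjacent graphs and a seed node such that, for all sufficiently small $\sigma$ and $\eta=\theta\sigma$, the two outputs satisfy
\[
\Dcal_\alpha(\s_K\|\s'_K)\ge\KL(\s_K\|\s_K')\gtrsim\min\{\Phi,\theta T\}\qquad\text{for all }\alpha>1.
\]
\end{theorem}

\begin{corollary}[Sharp Rate for PPR]\label{cor.rate}
Fix $\alpha>1$. Consider the worst-case loss of noisy PPR over graphs, seed nodes and pairs $(\eta,\sigma)$ with $\eta/\sigma=\theta$. Up to factors depending only on $\alpha$, this loss equals $\min\{\Phi,\theta T\}$, and the least ratio that meets a budget $\epsilon\le1$ is
\[
\frac\sigma\eta=\frac1{\sqrt\epsilon}+\min\Big\{\frac{T^{1/4}}{\epsilon^{3/8}},\ \Big(\frac{T}{\epsilon\ln(eT)}\Big)^{1/3}\Big\}.
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop.old} with $j=1$ bounds the loss by $\rho N\le16\theta T$. With Theorems~\ref{thm.main}(ii) and~\ref{thm.lower}, this gives the first claim. A loss of at most $1$ forces $\theta\lesssim1$, and then $\Phi\lesssim\theta T$. It remains to solve
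\[
\Phi\asymp\theta^2+\min\{\theta^2\sqrt T,\ \theta^{8/3}T^{2/3},\ \theta^3T/\ln(eT)\}\asymp\epsilon
\]
for $\theta$, using $\epsilon^{-3/8}\le\epsilon^{-1/2}$.
\end{proof}

By comparison, Proposition~\ref{prop.old} requires $\sigma/\eta\gtrsim\sqrt{T/\epsilon}$. Table~\ref{tab} lists the regimes.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Range of $\theta=\eta/\sigma$ & Earlier bounds & Worst-case loss\\
\midrule
$\theta\le(\ln T)/T$ & $\Omega(\theta^2T)$ & $\Theta(\theta^2)$\\
$(\ln T)/T\le\theta\le(\ln T)^3/T$ & $\Omega(\theta^2T)$ & $\Theta(\theta^3T/\ln T)$\\
$(\ln T)^3/T\le\theta\le T^{-1/4}$ & $\Omega(\theta^2T)$ & $\Theta(\theta^{8/3}T^{2/3})$\\
$T^{-1/4}\le\theta\le1$ & $\Omega(\theta^2T)$ & $\Theta(\theta^2\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{Edge-level privacy loss of noisy PPR, for fixed $\alpha$ and large $T$.}\label{tab}
\end{table}

\section{Conclusion}

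Degree-based thresholding and graph averaging together give more privacy than contraction alone. They reduce the dependence on the horizon from $T$ to at most $\sqrt T$, and for PPR the rate \eqref{eq.m} is sharp for all $\theta\le1$.

\textbf{Limitations.} The gain concerns long horizons, and our constants are not optimized. At $\beta=0.8$, the value in the experiments of~\cite{wei}, Proposition~\ref{prop.old} is numerically smaller than Theorem~\ref{thm.main}(i). Both bounds hold for the same mechanism, so one may take their minimum. We do not treat the additional $\ell_1$ projection used in those experiments, and we do not determine the optimal dependence on $\alpha$. The lower bound concerns this mechanism, not all private PPR algorithms.

\begin{thebibliography}{99}
\bibitem{wei} R.~Wei, E.~Chien, and P.~Li, ``Differentially private graph diffusion with applications in personalized PageRanks,'' \emph{NeurIPS}, 2024. arXiv:2407.00077.
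\bibitem{bok} J.~Bok, W.~Su, and J.~M.~Altschuler, ``Shifted interpolation for differential privacy,'' \emph{ICML}, 2024. arXiv:2403.00278.
\bibitem{epasto} A.~Epasto, V.~Mirrokni, B.~Perozzi, A.~Tsitsulin, and P.~Zhong, ``Differentially private graph learning via sensitivity-bounded personalized PageRank,'' \emph{NeurIPS}, 2022.
\bibitem{feldman} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta, ``Privacy amplification by iteration,'' \emph{FOCS}, 2018.
\bibitem{balle} B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek, ``Privacy amplification by mixing and diffusion mechanisms,'' \emph{NeurIPS}, 2019.
\bibitem{at} J.~M.~Altschuler and K.~Talwar, ``Privacy of noisy stochastic gradient descent: More iterations without more privacy loss,'' \emph{NeurIPS}, 2022.
\bibitem{caribou} Y.~Zheng, C.~Li, Z.~Li, and Q.~Wang, ``Convergent privacy framework for multi-layer GNNs through contractive message passing,'' arXiv:2506.22727, 2025.
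\bibitem{atw} M.~Arnaudon, A.~Thalmaier, and F.-Y.~Wang, ``Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below,'' \emph{Bull. Sci. Math.}, vol.~130, 2006.
\bibitem{ac} J.~M.~Altschuler and S.~Chewi, ``Shifted composition I: Harnack and reverse transport inequalities,'' arXiv:2311.14520, 2023.
\bibitem{muffliato} E.~Cyffers, M.~Even, A.~Bellet, and L.~Massouli\'e, ``Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging,'' \emph{NeurIPS}, 2022.
\bibitem{asoodeh} S.~Asoodeh, M.~Diaz, and F.~P.~Calmon, ``Privacy amplification of iterative algorithms via contraction coefficients,'' \emph{ISIT}, 2020.
\bibitem{mironov} I.~Mironov, ``R\'enyi differential privacy,'' \emph{CSF}, 2017.
\bibitem{bs} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' \emph{TCC}, 2016.
\bibitem{veh} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
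\end{thebibliography}

\appendix

\section{Preliminaries}

Divide all vectors by $\sigma$ and put $\bar\s=\s/\sigma$. From now on $f$ clips coordinate $i$ to $[-\theta d_i,\theta d_i]$, and the diffusion on $\GG$ is
\begin{equation}\label{eq.X}
X_0=\bar\s,\qquad X_k=M_kf(X_{k-1})+c_k\bar\s+Z_k .
\end{equation}
Each coordinate of $Z_k$ is a sum of two independent unit Laplace variables. Primes denote the same objects on $\GG'$. A quantity indexed by $k$ is \emph{predictable} if it is a function of $Z_1,\dots,Z_{k-1}$. We write $p_k=|a_k|$, so that $|b_k|\le1-p_k$.

For $x$ vanishing on isolated nodes, define the energy $\|x\|_*^2=\sum_{i:d_i>0}x_i^2/d_i$. Cauchy--Schwarz gives $(Px)_i^2/d_i\le\sum_{j\sim i}x_j^2/d_j^2$, and so $\|Px\|_*\le\|x\|_*$. Hence $M_k$ is $\gamma$-Lipschitz in both $\|\cdot\|_*$ and $\|\cdot\|_1$.

We use data processing, additivity over products, monotonicity in $\alpha$, Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$, and lower semicontinuity of $\KL$ under convergence in total variation~\cite{veh}. We also use the Donsker--Varadhan inequality $\KL(X\|Y)\ge\E G(X)-\ln\E e^{G(Y)}$. Finally, two laws whose log-likelihood ratio lies in $[-x,x]$ satisfy $\Dcal_\alpha\le\alpha x^2/2$~\cite{bs}.

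The next lemma is a standard change-of-measure estimate. All lemmas are proved in App.~\ref{app.lemmas}.

\begin{lemma}[Cost of Predictable Shifts]\label{lm.shift}
Let $h_k$ be predictable, and suppose that $S=\sum_k\|h_k\|_2^2\le B$ almost surely, for a constant $B$. The sequences $Z=(Z_k)$ and $Z-h=(Z_k-h_k)$ satisfy
\[
\Dcal_\alpha(Z-h\|Z)\le\frac{\alpha B}4,\qquad \KL(Z-h\|Z)\le\frac{\E S}4,\qquad
\Dcal_\alpha(Z-h\|Z)\le\frac\alpha2e^{\alpha^2B}\,\E S .
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm.main}}\label{app.main}

We bound $\Dcal_\alpha(X_K'\|X_K)$. Either graph may contain the extra edge, so this covers both directions.

\textbf{Step 1: An Edge as a Forcing Term.} A \emph{forced diffusion} on $\GG$ is a process
\[
Y_0=\bar\s,\qquad Y_k=M_kf(Y_{k-1})+c_k\bar\s+Z_k-\delta_k,
\]
where $\delta_k$ is predictable and $|\delta_{k,i}|\le\theta p_kw_i$ for a deterministic vector $w\ge0$ with $\|w\|_1\le6$.

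\begin{lemma}[Reduction to Forcing]\label{lm.edge}
There are a forced diffusion $Y$ on $\GG$ and predictable vectors $r_k$ with $\|r_k\|_1\le2\theta$ such that $X_k'=Y_k-r_k$.
\end{lemma}

\textbf{Step 2: Degree-Dependent Absorption.} Let $Y$ be any forced diffusion, let $r_K$ be predictable with $\|r_K\|_1\le2\theta$, and let $\mu>0$. Define
\[
\tau_k=2+\sum_{j=k+1}^Kp_j,\qquad \ell_k=\min\{\tau_k,T\},\qquad
\lambda_k=\frac{2p_k}{\tau_{k-1}},\qquad \mu_k=\mu\sqrt{\ell_{k-1}/T}.
\]
Since $\tau_{k-1}\ge2+p_k\ge3p_k$, we have $\lambda_k\le2/3$. The degree cutoff $\mu_k$ is nonincreasing in $k$.

We split the discrepancy into an active part $U_k$ and a part $R_k$ that is waiting to leave the high-degree nodes. Their effects after thresholding are
\[
F_k=f(Y_k+U_k)-f(Y_k),\qquad H_k=f(Y_k+U_k+R_k)-f(Y_k+U_k).
\]
Start from $U_0=R_0=0$. At step $k$ put $Q_k=M_kF_{k-1}$, let $Q_k^\lo$ be its restriction to $\{i:d_i\le\mu_k\}$, and let $Q_k^\hi=Q_k-Q_k^\lo$. Set
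\begin{align*}
U_k&=(1-\lambda_k)Q_k+\delta_k,\\
R_k&=\lambda_kQ_k^\hi+b_kH_{k-1},\\
h_k&=\lambda_kQ_k^\lo+a_kPH_{k-1}.
\end{align*}
The vectors $Q_k,U_k,R_k,h_k$ are predictable, and $U_k+R_k+h_k=M_k(F_{k-1}+H_{k-1})+\delta_k$. Therefore $\tilde X_k=Y_k+U_k+R_k$ satisfies
\[
\tilde X_k=M_kf(\tilde X_{k-1})+c_k\bar\s+Z_k-h_k .
\]
Now add $U_K+R_K+r_K$ to the last shift $h_K$. The recursion \eqref{eq.X}, driven by $Z-h$ in place of $Z$, then ends exactly at $Y_K-r_K$. By data processing, the three bounds of Lemma~\ref{lm.shift} apply to the divergence of $Y_K-r_K$ from $X_K$.

\textbf{Step 3: Tracking Mass and Energy.} Put
\[
S_\lo=\sum_k\lambda_k^2\|Q_k^\lo\|_2^2,\qquad S_\hi=\sum_kp_k^2\|PH_{k-1}\|_2^2 .
\]

\begin{lemma}[Pathwise Cost]\label{lm.path}
Almost surely, $\|U_K\|_1\le12\theta$, $\|R_K\|_1\le12\theta$, $S_\lo\le288\,\theta^2\mu$ and $S_\hi\le432\,\theta^2T/\mu$.
\end{lemma}

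By the triangle inequality, the total cost $S$ of the shifts obeys
\begin{equation}\label{eq.S}
\sqrt S\le\sqrt{S_\lo}+\sqrt{S_\hi}+26\theta .
\end{equation}
Take $\mu=\sqrt T$. Since $\sqrt{288}+\sqrt{432}<38$, we get $S\le\theta^2(26+38T^{1/4})^2$. Lemmas~\ref{lm.shift} and~\ref{lm.edge} now prove part (i).

\textbf{Step 4: Self-Bounding.} Assume $a_k,b_k\ge0$, and define $\kappa\ge0$ by
\[
\kappa^2=\sup\{\KL(Y_J\|X_J):\ 1\le J\le K,\ Y\text{ a forced diffusion on }\GG\}.
\]
The construction and its estimates use $T$ only through the inequality $T\ge\max\{1,a_{\max}N\}$. They therefore apply with any $J\le K$ in place of $K$, keeping the same $T$ and $\mu$. In particular $\kappa<\infty$.

\begin{lemma}[Expected Cost]\label{lm.mean}
For every forced diffusion and every horizon $J\le K$, we have $\E S_\lo\lesssim\theta^2\mu\kappa$. If $\mu=(1+\ln\sqrt T)/\theta$, we also have $\E S_\lo\lesssim\theta\kappa$.
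\end{lemma}

Take $\mu=m$, and consider which term attains the maximum in \eqref{eq.m}.
\begin{itemize}
\item If $m=\sqrt T$, then $S_\lo\lesssim\theta^2m\le\Phi$ by Lemma~\ref{lm.path}.
\item If $m=(T/\theta^2)^{1/3}$, then $\theta^2m=\theta\sqrt{T/m}\le\sqrt\Phi$, so $\E S_\lo\lesssim\kappa\sqrt\Phi$.
\item If $m=(1+\ln\sqrt T)/\theta$, then $\E S_\lo\lesssim\theta\kappa\le\kappa\sqrt\Phi$.
\end{itemize}
In each case \eqref{eq.S} gives $\E S\lesssim\Phi+\kappa\sqrt\Phi$. Apply the KL bound of Lemma~\ref{lm.shift} with $r_J=0$, and take the supremum over $Y$ and $J$. This yields $\kappa^2\lesssim\Phi+\kappa\sqrt\Phi$. Hence $\kappa\lesssim\sqrt\Phi$ and $\E S\lesssim\Phi$.

Since $m\ge\sqrt T\ge1$, Lemma~\ref{lm.path} also gives $S\lesssim\theta^2m$ almost surely. If $\alpha^2\theta^2m\le1$, the third bound of Lemma~\ref{lm.shift} gives $\epsilon\lesssim\alpha\Phi$.

Suppose instead that $\alpha^2\theta^2m>1$. By part (i), it suffices to show $\theta^2\sqrt T\lesssim\alpha^2\Phi$. This is immediate in the first case above. In the second case $\theta^2m=T/m^2$, so $\alpha^2>m^2/T$ and $\alpha^2\Phi\ge\theta^2m\ge\theta^2\sqrt T$. In the third case, $m^3\ge T/\theta^2$ gives $\theta\le(1+\ln\sqrt T)^3/T$. Then $\theta^2m\le(1+\ln\sqrt T)^4/T\lesssim T^{-1/2}$, so $\alpha^2\gtrsim\sqrt T$, while $\Phi\ge\theta^2$. This proves part (ii). \qed

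\section{Proof of Theorem~\ref{thm.pers}}

The differing edge is not incident to $z$, so Lemma~\ref{lm.edge} holds unchanged. The vector $w$ constructed in its proof has $w_z\le2d_z$, because each endpoint adjacent to $z$ contributes at most $2$.

The proof of Lemma~\ref{lm.path} uses the values of the thresholds only through $|F_{k,i}|\le2\theta d_i$. This still holds for $i\ne z$. At the seed,
\[
|F_{k,z}|\le|U_{k,z}|\le p_k\sum_{j\sim z}\frac{|F_{k-1,j}|}{d_j}+(1-p_k)|F_{k-1,z}|+\theta p_kw_z
\le4\theta d_zp_k+(1-p_k)|F_{k-1,z}| .
\]
So $|F_{k,z}|\le4\theta d_z$ by induction. The bound on $S_\lo$ at most doubles, and the other bounds are unchanged. The claim follows from \eqref{eq.S} as in Step 3. \qed

\section{Proof of Theorem~\ref{thm.lower}}

Recall that $a\ge1/4$, $b\le1/2$ and $T\le N\le4T$.

\textbf{Step 1: The Graphs.} Let $\GG'$ be the disjoint union of an edge $\{z,z'\}$ and a clique on $n=d+1$ nodes. Let $\GG$ also contain an edge from $z$ to a clique node $u$. The seed is $\e_z$.

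On $\GG$ we have $X_{0,z}=1/\sigma$ and $X_{k,z}\ge(1-\beta)/\sigma-2\theta-|Z_{k,z}|$. As $\sigma\to0$, with probability tending to one the node $z$ exceeds its upper threshold at all times $k<K$, and so sends exactly $a\theta$ to $u$ at every step. Let $V_k$ be the process on the clique, with the degrees of $\GG$, in which $u$ always receives this input. Then the restriction of $X_K$ to the clique converges to $V_K$ in total variation. The restriction $V_k'$ of $X'_k$ to the clique does not depend on $\sigma$. By data processing and lower semicontinuity, it suffices to prove $\KL(V_K\|V'_K)\gtrsim\min\{\Phi,\theta T\}$.

\textbf{Step 2: The Case $m>T$.} Here $\Phi\le2\theta^2$. Also $\theta<1$, since $\theta\ge1$ implies $m=\sqrt T$. Take $d=1$. By monotonicity, $V$ dominates the same process without the input $a\theta$, whose law is symmetric about $0$. Hence $\E f(V_{K-1})\ge0$ and $\E V_{K,u}\ge\theta/4$.

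On the other hand, $V'_{K,u}$ is $Z_{K,u}$ plus an independent symmetric variable bounded by $\theta$. So $\ln\E e^{tV'_{K,u}}\le5t^2$ for $|t|\le1/2$. Donsker--Varadhan with $t=\theta/40$ gives $\KL(V_K\|V_K')\ge\theta^2/320$.

From now on assume $m\le T$. Take $d=\lceil\Lambda m\rceil$, where $\Lambda$ is a large universal constant. The implied constants in Steps 3 and 4 do not depend on $\Lambda$. By \eqref{eq.m},
\begin{equation}\label{eq.d}
d^2\ge\Lambda^2T,\qquad\theta^2d^3\ge\Lambda^3T,\qquad\theta d\ge\Lambda(1+\ln\sqrt T),\qquad n\lesssim\Lambda T .
\end{equation}

\textbf{Step 3: Fluctuations and Discrepancy.} All vectors are now indexed by the clique. Put $\Sigma_k=\one^\top f'(V_k')$, and let $\Psi$ be either $\Sigma_k$ or $\one^\top V_k'$. Then $\Psi$ is an odd function of the noise, so $\E\Psi=0$. By $\ell_1$ contraction, it is $\beta^{k-j}$-Lipschitz in each of the $2n$ Laplace variables of step $j$. If $G$ is $l$-Lipschitz, $\xi,\xi'$ are independent unit Laplace variables and $|tl|\le1/2$, symmetrization gives
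\[
\E e^{t(G(\xi)-\E G(\xi))}\le\E\cosh\big(tl(\xi-\xi')\big)=(1-t^2l^2)^{-2}\le e^{4t^2l^2}.
\]
Applying this to each martingale difference of $\Psi$, we obtain
\begin{equation}\label{eq.mgf}
\ln\E e^{t\Psi}\le8t^2nN\quad(|t|\le1/2),\qquad\text{and hence}\qquad\E\Psi^2\le16nN .
\end{equation}
On the clique, $V'_{k,i}=a\Sigma_{k-1}/d+(b-a/d)f'(V'_{k-1})_i+Z_{k,i}$. Since $d\ge2$,
\begin{equation}\label{eq.clique}
|V'_{k,i}|\le|\Sigma_{k-1}|/d+\tfrac12|f'(V'_{k-1})_i|+|Z_{k,i}| .
\end{equation}
Taking expectations and iterating, \eqref{eq.d} and \eqref{eq.mgf} give $\E|V'_{k,i}|\lesssim\sqrt{T/d}+1\lesssim\theta d/\Lambda$.

Drive $V$ and $V'$ by the same noise, and let $\Delta_k=V_k-V_k'$. Write $f'(V_k)-f'(V_k')=\Gamma_k\Delta_k$, where $\Gamma_k$ is diagonal with entries in $[0,1]$, and $\Gamma_k=I$ if $f'$ clips neither vector. Then $\Delta_0=0$ and
\begin{equation}\label{eq.Delta}
\Delta_k=M'\Gamma_{k-1}\Delta_{k-1}+a\theta\e_u+\zeta_k .
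\end{equation}
Here $\zeta_k$ accounts for the larger degree of $u$ in $\GG$. With $x=V_{k-1,u}$, its entry at $u$ is $b(f_u(x)-f_u'(x))$, and its other $d$ entries equal $a(f_u(x)/(d+1)-f_u'(x)/d)$. The entry at $u$ vanishes for $|x|\le\theta d$ and has absolute value at most $b\theta$. The others vanish for $|x|\ge\theta(d+1)$ and have absolute value at most $a|x|/(d(d+1))$. Thus
\[
\|\zeta_k\|_1\le\min\{\theta,|V_{k-1,u}|/d\}.
\]
It follows that $\|\Delta_k\|_1\le2\theta N$ and $\|\Delta_k\|_\infty\le2\theta N/d+\frac12\|\Delta_{k-1}\|_\infty+2\theta$. Together with the bound on $\E|V'_{k,u}|$, this gives
\begin{equation}\label{eq.small}
\|\Delta_k\|_\infty\le4\theta(N/d+1)\lesssim\theta d/\Lambda,\qquad \E\|\zeta_k\|_1\lesssim\theta/\Lambda .
\end{equation}

\textbf{Step 4: A Final Window without Clipping.} Let $k_0=K-\lceil N\rceil\ge0$. Let $\mathcal W$ be the event that, for all $k_0<k\le K$ and all $i$,
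\[
|\Sigma_{k_0}|\le\frac{\theta d^2}{16},\qquad\Big|\sum_{j=k_0+1}^k\one^\top Z_j\Big|\le\frac{\theta d^2}{32},\qquad|Z_{k,i}|\le\frac{\theta d}8 .
\]
By the inequalities of Chebyshev and Kolmogorov, the first two conditions fail with probability $\lesssim nN/(\theta^2d^4)\lesssim\Lambda^{-3}$. By a union bound, the third fails with probability at most $2n\lceil N\rceil e^{-\theta d/16}\lesssim\Lambda e^{-\Lambda/16}T^{2-\Lambda/32}$. So $\Pr(\mathcal W)\ge1/2$ for large $\Lambda$.

On $\mathcal W$ we claim that $\|V_k'\|_\infty\le3\theta d/4$ for $k_0<k\le K$. Suppose this holds at the earlier times of the window. Then no clipping occurs at those times, and
\[
\Sigma_{k-1}=\beta^{k-1-k_0}\Sigma_{k_0}+\sum_{j=k_0+1}^{k-1}\beta^{k-1-j}\one^\top Z_j .
\]
Summation by parts gives $|\Sigma_{k-1}|\le\theta d^2/16+2\theta d^2/32=\theta d^2/8$. Since $|f'(\cdot)_i|\le\theta d$, the claim at time $k$ follows from \eqref{eq.clique}. For large $\Lambda$, \eqref{eq.small} now shows that $\Gamma_k=I$ throughout the window.

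\textbf{Step 5: Testing the Total Mass.} Unroll \eqref{eq.Delta} as
\[
\Delta_K=\sum_{k=1}^K\Pi_k(a\theta\e_u+\zeta_k),\qquad \Pi_k=M'\Gamma_{K-1}\cdots M'\Gamma_k,\quad \Pi_K=I .
\]
Each $\Pi_k$ is nonnegative with column sums at most $1$. On $\mathcal W$ and for $k>k_0$, its column sums equal $\beta^{K-k}\ge\beta^{1/(1-\beta)}\ge1/4$. Therefore, for large $\Lambda$,
\[
\E\,\one^\top V_K=\E\,\one^\top\Delta_K\ge\frac12\cdot\frac\theta4\cdot\frac N4-\sum_{k}\beta^{K-k}\E\|\zeta_k\|_1\ge\frac{\theta N}{64},
\]
where we used $\|\Pi_k\|_{1\to1}\le\beta^{K-k}$ and \eqref{eq.small}. Fix such a $\Lambda$. By Donsker--Varadhan and \eqref{eq.mgf},
\[
\KL(V_K\|V_K')\ge\max_{0\le t\le1/2}\Big(\frac{t\theta N}{64}-8t^2nN\Big)\gtrsim\min\Big\{\frac{\theta^2T}m,\ \theta T\Big\}.
\]
Since $m\le T$, we have $\Phi\le2\theta^2T/m$, which completes the proof. \qed

\section{Proof of Lemmas}\label{app.lemmas}

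\subsection{Proof of Lemma~\ref{lm.shift}}

Split a deterministic shift $h$ equally between the two Laplace vectors. In coordinate $i$, each has log-likelihood ratio bounded by $|h_i|/2$. By the bound of~\cite{bs}, additivity and data processing,
\begin{equation}\label{eq.one}
\Dcal_\alpha(Z_k-h\|Z_k)\le\alpha\|h\|_2^2/4 .
\end{equation}
Letting $\alpha\downarrow1$ gives the corresponding bound for KL.

Let $q$ be the density of $Z_k$. The first $k-1$ terms of $Z-h$ determine $Z_1,\dots,Z_{k-1}$, and hence $h_k$. So the log-likelihood ratio, evaluated at $Z-h$, is
\[
L=\sum_k\ln\frac{q(Z_k)}{q(Z_k-h_k)} .
\]
We have $\KL=\E L$ and $t\Dcal_{1+t}=\ln\E e^{tL}$. Conditioning successively and using \eqref{eq.one}, we get $\E L\le\E S/4$ and
\[
\E\exp\big(tL-t(t+1)S/4\big)\le1\qquad\text{for all }t>0 .
\]
These give the first two bounds. For the third, put $t=\alpha-1$ and $v=t(2t+1)/2\le\alpha^2$. Cauchy--Schwarz and the last display at $2t$ give $\E e^{tL}\le(\E e^{vS})^{1/2}$. Since $e^{vS}\le1+vSe^{vB}$, we conclude that $\Dcal_\alpha\le\frac v{2t}e^{vB}\E S\le\frac\alpha2e^{\alpha^2B}\E S$. \qed

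\subsection{Proof of Lemma~\ref{lm.edge}}

Let the graphs differ in the edge $\{u,v\}$. Set $r_0=0$, $Y_k=X_k'+r_k$ and
\[
r_k=b_k\big(f(Y_{k-1})-f'(X'_{k-1})\big).
\]
If a number and its two clipping thresholds each move by at most $\theta$, so does the clipped value. By induction, both $r_k$ and $f(Y_k)-f'(X'_k)$ are supported on $\{u,v\}$, with entries bounded by $\theta$. Substitution shows that $Y$ obeys the forced recursion with
\[
\delta_k=a_k\big(Pf(Y_{k-1})-P'f'(X'_{k-1})\big).
\]
Only columns $u$ and $v$ contribute to this difference. Consider column $u$. Let $u$ have degrees $d+1$ and $d$ in the two graphs, and let $y_+$ and $y_-$ be the corresponding clipped values. The node $v$ receives $|y_+|/(d+1)\le\theta$ in absolute value. Each of the $d$ other neighbors of $u$, if there are any, receives
\[
\Big|\frac{y_+}{d+1}-\frac{y_-}d\Big|\le\frac1d\Big(|y_+-y_-|+\frac{|y_+|}{d+1}\Big)\le\frac{2\theta}d .
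\]
Give weight $1$ to $v$ and weight $2/d$ to each of these neighbors. Adding the analogous weights for column $v$ gives $w$ with $\|w\|_1\le6$. \qed

\subsection{Proof of Lemma~\ref{lm.path}}

We begin with two scalar facts. First,
\begin{equation}\label{eq.rec}
x_0=0,\quad 0\le x_k\le\gamma(1-\lambda_k)x_{k-1}+p_k\qquad\Longrightarrow\qquad x_k\le\ell_k .
\end{equation}
Indeed, $(1-\lambda_k)\tau_{k-1}+p_k=\tau_k$ gives $x_k\le\tau_k$ by induction, and dropping $\lambda_k$ gives $x_k\le a_{\max}N\le T$. Second, the function $\psi(t)=\min\{t,T\}^{3/2}/t^2$ is decreasing, and $[\tau_k,\tau_{k-1}]$ has length $p_k\le1$. Hence
\begin{equation}\label{eq.sum}
\sum_kp_k^2\,\psi(\tau_{k-1})\le\int_0^\infty\psi(t)\,dt=3\sqrt T .
\end{equation}

\textbf{Mass.} Coordinatewise, $|F_k|\le|U_k|$ and $|H_k|\le|R_k|$. So $\|U_k\|_1\le\gamma(1-\lambda_k)\|U_{k-1}\|_1+6\theta p_k$, and \eqref{eq.rec} gives $\|U_k\|_1\le6\theta\ell_k$. In particular $\|U_K\|_1\le12\theta$.

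Put $\omega_k=\ell_{k-1}/\tau_{k-1}=\min\{1,T/\tau_{k-1}\}$, which is nondecreasing in $k$. Then
\[
\|R_k\|_1\le12\theta\omega_kp_k+(1-p_k)\|R_{k-1}\|_1 .
\]
By induction, $\|R_k\|_1\le12\theta\omega_k\le12\theta$.

\textbf{High Degrees.} Since $\mu_k$ is nonincreasing, induction shows that $R_k$ is supported on $\{i:d_i>\mu_k\}$. Thus $H_{k-1}$ is supported on nodes of degree greater than $\mu_k$, and $\|PH_{k-1}\|_\infty\le\|H_{k-1}\|_1/\mu_k$. Using $\|x\|_2^2\le\|x\|_1\|x\|_\infty$,
\[
\|PH_{k-1}\|_2^2\le\frac{144\theta^2\omega_k^2}{\mu_k}=144\theta^2\frac{\sqrt T}\mu\psi(\tau_{k-1}).
\]
Now \eqref{eq.sum} gives $S_\hi\le432\theta^2T/\mu$.

\textbf{Energy.} We have $F_{k,i}=\chi_{k,i}U_{k,i}$, where
\[
\chi_{k,i}=\int_0^1\mathbb I\{|Y_{k,i}+tU_{k,i}|<\theta d_i\}\,dt\in[0,1].
\]
For scalars $F=\chi U$ and $\delta$, with $\chi\in[0,1]$, we have $F^2\le\chi U^2\le\chi(U-\delta)^2+2F\delta$. The vectors $F_k$ and $Q_k$ vanish on isolated nodes. Dividing by $d_i$ and summing over the other nodes gives
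\begin{equation}\label{eq.energy}
\|F_k\|_*^2\le(1-\lambda_k)^2\sum_i\chi_{k,i}\frac{Q_{k,i}^2}{d_i}+2\theta p_k\sum_iw_i\frac{|F_{k,i}|}{d_i}.
\end{equation}
Since $|F_{k,i}|\le2\theta d_i$ and $\|Q_k\|_*\le\gamma\|F_{k-1}\|_*$, the right side is at most $\gamma(1-\lambda_k)\|F_{k-1}\|_*^2+24\theta^2p_k$. By \eqref{eq.rec}, $\|F_k\|_*^2\le24\theta^2\ell_k$.

\textbf{Low Degrees.} By the definition of $Q_k^\lo$,
\begin{equation}\label{eq.low}
\|Q_k^\lo\|_2^2\le\mu_k\|Q_k^\lo\|_*^2\le\mu_k\|F_{k-1}\|_*^2 .
\end{equation}
Also, by \eqref{eq.sum},
\begin{equation}\label{eq.lowsum}
\sum_k\lambda_k^2\mu_k\ell_{k-1}=\frac{4\mu}{\sqrt T}\sum_kp_k^2\psi(\tau_{k-1})\le12\mu .
\end{equation}
Hence $S_\lo\le288\theta^2\mu$. \qed

\subsection{Proof of Lemma~\ref{lm.mean}}

\textbf{Monotone Comparison.} Let $Y^+$ and $Y^-$ be the forced diffusions
\[
Y_k^\pm=M_kf(Y^\pm_{k-1})+c_k\bar\s+Z_k\pm\theta p_kw .
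\]
The definition of $U_k$ gives
\[
Y_k+U_k=M_k\big[\lambda_kf(Y_{k-1})+(1-\lambda_k)f(Y_{k-1}+U_{k-1})\big]+c_k\bar\s+Z_k .
\]
The matrix $M_k$ is nonnegative and $f$ is monotone. By induction, both $Y_k$ and $Y_k+U_k$ lie coordinatewise between $Y_k^-$ and $Y_k^+$. So $|F_k|\le f(Y_k^+)-f(Y_k^-)$.

Coordinate $i$ of $f$ takes values in an interval of length $2\theta d_i$. By Pinsker's inequality, each of $Y_k^\pm$ is within total variation $\kappa/\sqrt2$ of $X_k$. Therefore
\begin{equation}\label{eq.pinsker}
\E|F_{k,i}|\le\E f(Y_k^+)_i-\E f(Y_k^-)_i\le3\theta d_i\kappa .
\end{equation}

\textbf{Loss of Energy at the Thresholds.} For each $t$, the variable $Y_{k,i}+tU_{k,i}$ is $Z_{k,i}$ plus a predictable term. A unit Laplace variable falls in an interval of length $2\theta d_i$ with probability at most $1-e^{-\theta d_i}$. Conditioning also on the other Laplace summand, we get
\[
\E[\chi_{k,i}\mid Z_1,\dots,Z_{k-1}]\le1-e^{-\theta d_i}.
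\]
Put $\mathcal E_k=\E\|F_k\|_*^2$ and take expectations in \eqref{eq.energy}. Since $Q_k$ is predictable and $\lambda_k\le2/3$, the last display and \eqref{eq.pinsker} give
\begin{equation}\label{eq.diss}
\mathcal E_k+\tfrac19e^{-\theta\mu_k}\E\|Q_k^\lo\|_*^2\le\gamma(1-\lambda_k)\mathcal E_{k-1}+36\theta^2\kappa p_k .
\end{equation}

\textbf{First Bound.} By \eqref{eq.diss} and \eqref{eq.rec}, $\mathcal E_k\le36\theta^2\kappa\ell_k$. Then \eqref{eq.low} and \eqref{eq.lowsum} give $\E S_\lo\le432\theta^2\mu\kappa$.

\textbf{Second Bound.} We have $1-\lambda_k\le(\tau_k/\tau_{k-1})^2\le(\tau_k/\tau_{k-1})^{5/4}$. Multiply \eqref{eq.diss} by $\tau_k^{-5/4}$ and sum over $k$. The terms $\tau_k^{-5/4}\mathcal E_k$ telescope and $\mathcal E_0=0$. Using $\tau_k\ge\frac23\tau_{k-1}$, we obtain
\begin{equation}\label{eq.tele}
\sum_k\tau_k^{-5/4}e^{-\theta\mu_k}\E\|Q_k^\lo\|_*^2\lesssim\theta^2\kappa\sum_kp_k\tau_k^{-5/4}\lesssim\theta^2\kappa\int_2^\infty t^{-5/4}\,dt\lesssim\theta^2\kappa .
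\end{equation}
Now let $\mu=(1+\ln\sqrt T)/\theta$. The function $(1+\ln y)/y$ decreases on $[1,\infty)$, and $1\le\ell_{k-1}\le T$. Hence
\[
\theta\mu_k=\frac{1+\ln\sqrt T}{\sqrt T}\sqrt{\ell_{k-1}}\le1+\ln\sqrt{\ell_{k-1}}\le1+\ln\sqrt{\tau_{k-1}} .
\]
It follows that
\[
\lambda_k^2\mu_ke^{\theta\mu_k}\le\frac{4e\,(1+\ln\sqrt{\tau_{k-1}})}{\theta\,\tau_{k-1}^{3/2}}\lesssim\frac{\tau_k^{-5/4}}\theta .
\]
Combining this with the first inequality in \eqref{eq.low} and with \eqref{eq.tele} gives $\E S_\lo\lesssim\theta\kappa$. \qed

\end{document}
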